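# A Short Proof of the Optimality of Gradient Scheduling

Claude

*Autonomous unpublished manuscript*

**Abstract**

Agrawal and Subramanian showed by the ODE method that gradient-type schedulers drive the throughput vector to the maximizer of a utility function. We give a direct proof from two elementary inequalities that hold on every sample path. We keep their assumptions of bounded rates, continuously differentiable and strictly concave utilities, and an almost everywhere continuous scheduler. For decreasing step sizes we make explicit what is required of the channel: its weighted time averages must converge. This requirement is also necessary. It follows from ergodicity for the steps $1/k$, but a counterexample shows that it does not for general steps.

## 1 Introduction

A channel aware scheduler shares a wireless link by weighing the rates now available against the throughput each user has already received. In [1], Agrawal and Subramanian take the weights to be marginal utilities. Their main result, Theorem 7.1, is that with decreasing step sizes the throughput converges almost surely to the utility maximizer. The proof combines a Lyapunov analysis of a limiting ordinary differential equation (ODE) with an averaging theorem of Kurtz [2]. A weak convergence theorem from [3] handles small constant steps.

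Related optimality results are obtained in [4] by the ODE method and in [5] by fluid limits. The shortest argument we know of is Neely's [6], which treats the scheduler as a Frank–Wolfe iteration. It bounds expectations, and needs i.i.d. channel states and a Lipschitz gradient. In [7], a proportionally fair allocation rule is analysed under mixing and periodic inputs. Laruelle and Pagès [8] treat stochastic approximation with ergodic noise without an ODE. Their main theorem assumes a Lyapunov function with Lipschitz gradient, a drift inequality in every noise state, and a rate in the ergodic theorem.

This paper makes three contributions. First, Section 3 proves convergence for the schedulers and utilities of [1], under an averaging condition A3 on the channel. The proof consists of a convexity estimate and a summation by parts. It uses no continuous-time limit, tightness, martingale or stability theorem. Next, the same two estimates give the constant step-size results of [1], and remove the continuity assumption for schedulers that know the current rate region.

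Finally, we correct the statement of the main theorem. If "ergodic" has its usual meaning, Theorem 7.1 of [1] is false for some of the step sizes it allows (Example 6.1), so it cannot be proved verbatim. Condition A3 is the exact repair: any hypothesis on the channel and the step sizes that makes that theorem true implies A3.

The ingredients have precedents. Lemma 3.1 is the Frank–Wolfe estimate, as in [6], applied to a Bregman divergence. Lemma 3.2 combines the local envelopes of Wald's consistency proof [9] with a sample-path form of Kushner's perturbed Lyapunov function method [10]. Weighted averages of the noise are used as a convergence criterion in [11]. The simplification comes from making the scheduler's own averaging filter carry every error term.

## 2 The Model

There are $d$ users. The channel state $\eta_k$ lies in a Polish space $(\mathcal S,\rho)$, and $\gamma$ is a probability measure on $\mathcal S$. We call the channel *ergodic* if $n^{-1}\sum_{k<n}f(\eta_k)\to\int f\,d\gamma$ almost surely for each bounded Borel $f$. This includes every stationary ergodic process with marginal $\gamma$.

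All rates, and the initial throughput $W_0$, lie in a box $K=[0,b]^d$ of diameter $M$. The utility is $U(w)=\sum_iU_i(w_i)$, with each $U_i$ increasing, strictly concave and continuously differentiable on $[0,\infty)$. These are the hypotheses of [1]; they allow $\log(1+w)$ but not $\log w$. Let $\omega$ be the modulus of continuity of $\nabla U$ on $K$.

A scheduler is a Borel map $F:K\times\mathcal S\to K$. Given deterministic steps $\mu_k\in[0,1]$, the throughput evolves by
$$W_{k+1}=(1-\mu_k)W_k+\mu_kF(W_k,\eta_k).\tag{1}$$
Thus $W_k\in K$ and $|W_{k+1}-W_k|\le M\mu_k$. Put $\bar F(w)=\int F(w,\eta)\,\gamma(d\eta)$. The next two assumptions come from Sections 4 and 6 of [1], except that we do not ask for $\mathcal Q$ to be strictly convex.

**A1.** For each $w\in K$, the map $F$ is continuous at $(w,\eta)$ for $\gamma$-almost every $\eta$.

**A2.** There is a compact convex set $\mathcal Q\subset K$ such that $\bar F(w)\in\arg\max_{u\in\mathcal Q}\nabla U(w)^Tu$ for all $w\in K$.

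The set $\mathcal Q$ reflects the feedback available to the scheduler. Let $w^*$ be the unique maximizer of $U$ on $\mathcal Q$.

We write $A_k[x_j]$ for the result of passing a sequence $(x_j)$ through the filter in (1):
$$A_k[x_j]=\sum_{j<k}\Big(\mu_j\prod_{j<l<k}(1-\mu_l)\Big)x_j,\qquad \pi_k=\prod_{j<k}(1-\mu_j).$$
The weights are nonnegative and sum to $1-\pi_k$. By induction,
$$y_{k+1}\le(1-\mu_k)y_k+\mu_kx_k\ \text{ for all }k\quad\Longrightarrow\quad y_k\le\pi_ky_0+A_k[x_j],\tag{2}$$
and the same holds with equalities. If $\sum\mu_k=\infty$, then $\pi_k$ and each individual weight tend to zero, so
$$x_k\to0\quad\Longrightarrow\quad A_k[x_j]\to0.\tag{3}$$
Our condition on the channel does not involve the scheduler.

**A3.** For each bounded continuous $f$, $\ A_k[f(\eta_j)]\to\int f\,d\gamma$.

For $\mu_k=1/(k+1)$ the filter is the ordinary time average, so A3 holds almost surely for every ergodic channel. Section 6 treats other step sizes.

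## 3 Convergence of Gradient Based Scheduling Algorithms

**Theorem 3.1** *Let $\mu_k\to0$ and $\sum\mu_k=\infty$.*

*(a) Assume A1 and A2. If A3 holds almost surely, then $W_k\to w^*$ almost surely. If A3 holds in probability, then $W_k\to w^*$ in probability.*

*(b) Conversely, fix the channel and the steps. If $W_k\to w^*$ almost surely for every single-user system satisfying A1 and A2, then A3 holds almost surely.*

We measure the distance to the optimum by
$$B(w)=U(w^*)+\nabla U(w^*)^T(w-w^*)-U(w).$$
This function is convex and continuously differentiable. It vanishes at $w^*$ and is positive elsewhere on $K$, whether inside or outside $\mathcal Q$. Since $K$ is compact, $B(W_k)\to0$ implies $W_k\to w^*$. Two lemmas control $B(W_k)$.

**Lemma 3.1** *Assume A2, and put $h(w,\eta)=\nabla B(w)^T(F(w,\eta)-w^*)$. Then $\int h(w,\eta)\,\gamma(d\eta)\le0$ for every $w\in K$, and*
$$B(W_k)\le\pi_kB(W_0)+A_k[h(W_j,\eta_j)]+MA_k[\omega(M\mu_j)].\tag{4}$$

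**Proof:** The integral equals
$$\nabla U(w^*)^T(\bar F(w)-w^*)-\nabla U(w)^T(\bar F(w)-w^*).$$
The first inner product is at most zero because $w^*$ maximizes $U$ on $\mathcal Q$. The second is at least zero by A2.

Next write $W_{k+1}=y+\mu_k(F(W_k,\eta_k)-w^*)$, where $y=(1-\mu_k)W_k+\mu_kw^*$. Using convexity twice,
$$\begin{aligned}B(W_{k+1})&\le B(y)+\mu_k\nabla B(W_{k+1})^T(F(W_k,\eta_k)-w^*)\\&\le(1-\mu_k)B(W_k)+\mu_k\big(h(W_k,\eta_k)+M\omega(M\mu_k)\big).\end{aligned}$$
Now apply (2). ∎

**Lemma 3.2** *Let $h:K\times\mathcal S\to\Re$ be any bounded Borel function that has the continuity property A1 and satisfies $\int h(w,\eta)\,\gamma(d\eta)\le0$ for every $w$. Given $\epsilon>0$, there are a constant $C$ and a bounded continuous $g:\mathcal S\to\Re^m$ with $\int g\,d\gamma=0$ such that, for all step sizes and on every path,*
$$A_k[h(W_j,\eta_j)]\le\epsilon+C\big(|e_k|+A_k[|e_{j+1}|]\big),\qquad\text{where } e_k=A_k[g(\eta_j)].\tag{5}$$

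**Proof:** *Step 1: separate $w$ from $\eta$.* Fix $w\in K$ and let
$$f_n(\eta)=\sup\{h(w',\eta')-n\rho(\eta,\eta'):\ w'\in K,\ |w'-w|<1/n,\ \eta'\in\mathcal S\}.$$
Each $f_n$ is Lipschitz and bounded by $\sup|h|$. Also $f_n(\eta)\to h(w,\eta)$ whenever $h$ is continuous at $(w,\eta)$. By dominated convergence, $\int f_n\,d\gamma\le\epsilon$ for some $n$. For all $w'\in K$ in the ball of radius $1/n$ about $w$, we therefore have $h(w',\cdot)\le\epsilon+(f_n-\int f_n\,d\gamma)$.

Cover $K$ by finitely many such open balls $O_1,\dots,O_m$, and let $g_1,\dots,g_m$ be the corresponding centred functions. The weights $\phi_i(w)=\operatorname{dist}(w,O_i^c)/\sum_l\operatorname{dist}(w,O_l^c)$ are Lipschitz on $K$, sum to one, and vanish off $O_i$. Hence
$$h(w,\eta)\le\epsilon+\phi(w)^Tg(\eta)\qquad\text{on }K\times\mathcal S.\tag{6}$$

*Step 2: sum by parts.* Put $u_k=A_k[\phi(W_j)^Tg(\eta_j)]-\phi(W_k)^Te_k$. Substituting $e_{k+1}=(1-\mu_k)e_k+\mu_kg(\eta_k)$ gives
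$$u_{k+1}=(1-\mu_k)u_k+\big(\phi(W_k)-\phi(W_{k+1})\big)^Te_{k+1}.$$
If $L$ is the Lipschitz constant of $\phi$, the last term is at most $\mu_kLM|e_{k+1}|$. Since $u_0=0$, (2) gives $u_k\le LM\,A_k[|e_{j+1}|]$. Together with (6), this is (5) with $C=\max(\sup|\phi|,LM)$. ∎

**Proof of Theorem 3.1:** (a) The function $h$ of Lemma 3.1 inherits A1 from $F$, so we may insert (5) into (4). If A3 holds almost surely, then $e_k\to0$ almost surely, and (3) gives $\limsup B(W_k)\le\epsilon$. Let $\epsilon\to0$ along a sequence. If A3 holds in probability, then $E|e_k|\to0$ because $e_k$ is bounded. Taking expectations first, the same argument gives $EB(W_k)\to0$.

(b) After an affine change we may assume $1\le f\le2$. Consider one user with $W_0=0$, rate region $[0,f(\eta)]$ and $F(w,\eta)=f(\eta)$. Then A1 and A2 hold with $\mathcal Q=[0,\int f\,d\gamma]$. Here $W_k=A_k[f(\eta_j)]$ and $w^*=\int f\,d\gamma$. ∎

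This completes the proof of the main theorem. The remaining sections give further consequences and examine A3.

## 4 Analysis with a constant step size

Let $\mu_k=\mu$ and $W_\mu(t)=W_{[t/\mu]}$, and suppose that $W_\mu(0)\to w_0$ in probability as $\mu\to0$. The following contains Theorem 4.1 and Proposition 6.1 of [1].

**Theorem 4.1** *Assume A1 and an ergodic channel.*

*(a) Every weak limit point of $W_\mu$ solves $\dot W=\bar F(W)-W$ with $W(0)=w_0$.*

*(b) If A2 also holds, then for every $\delta>0$,*
$$\lim_{t\to\infty}\limsup_{\mu\to0}P(|W_\mu(t)-w^*|>\delta)=0.$$
*Moreover, every solution of the ODE in $K$ satisfies $B(W(t))\le e^{-t}B(W(0))$, and $w^*$ is the unique equilibrium.*

**Proof:** In Lemma 3.2 put $S_n=\sum_{j<n}g(\eta_j)$, which is $o(n)$ almost surely. The weights of $A_k$ increase in $j$ up to $\mu$, so summation by parts gives $|e_k|\le2\mu\max_{n\le k}|S_n|$. Thus (5) implies, for every $T$ and every $h$ as in that lemma,
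$$\limsup_{\mu\to0}\ \max_{k\le T/\mu}A_k[h(W_j,\eta_j)]\le0\quad\text{almost surely}.\tag{7}$$

(a) By A1 and dominated convergence, $\bar F$ is continuous, so (7) applies to $h=\pm(F_i-\bar F_i)$. We may therefore replace $F$ by $\bar F$ in the identity $W_k=\pi_kW_0+A_k[F(W_j,\eta_j)]$, at a vanishing cost. Since $(1-\mu)^{[t/\mu]}\to e^{-t}$ uniformly on $[0,T]$,
$$W_\mu(t)=e^{-t}w_0+\int_0^te^{s-t}\bar F(W_\mu(s))\,ds+o(1),$$
where the error tends to zero in probability, uniformly on $[0,T]$. Limit points are continuous, because $|W_\mu(t)-W_\mu(s)|\le M(|t-s|+\mu)$. They therefore satisfy this equation exactly, and it is the integrated form of the ODE.

(b) By (4) and (7), $B(W_\mu(t))\le e^{-t}B(w_0)+o(1)$ in probability, which gives the first claim. Along a solution, Lemma 3.1 and convexity give
$$\tfrac{d}{dt}B(W)=\nabla B(W)^T(\bar F(W)-w^*)+\nabla B(W)^T(w^*-W)\le-B(W).$$
So any equilibrium equals $w^*$, and one exists by Brouwer's theorem. ∎

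## 5 Schedulers that know the current rate region

Suppose that state $\eta$ offers a closed convex region $\mathcal R(\eta)\subset K$ containing $0$, and that
$$F(w,\eta)\in\arg\max_{v\in\mathcal R(\eta)}\nabla U(w)^Tv,\tag{8}$$
with any Borel rule for ties. Time division scheduling is the case in which each $\mathcal R(\eta)$ is a simplex.

Let $\bar{\mathcal R}$ be the set of integrals $\int v\,d\gamma$ of Borel selections $v(\eta)\in\mathcal R(\eta)$. It is convex and compact, because the selections form a closed bounded convex, hence weakly compact, subset of $L^2(\gamma)$. Integrating (8) gives A2 with $\mathcal Q=\bar{\mathcal R}$. Ties may violate A1, but here that does not matter.

**Proposition 5.1** *Under (8), Theorem 3.1(a) holds without A1, provided A3 is replaced by $A_k[v^*(\eta_j)]\to w^*$ for the selection $v^*$ constructed below. In particular, for an ergodic channel and $\mu_k=1/(k+1)$, we have $W_k\to w^*$ almost surely.*

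**Proof:** Choose a selection $v^*$ with integral $w^*$. By (8), the function $\nabla U(w^*)^T(F(w^*,\eta)-v^*(\eta))$ is nonnegative. Its integral is at most zero by the optimality of $w^*$, so it vanishes almost everywhere. Redefine $v^*$ as $F(w^*,\cdot)$ on the exceptional set.

Now $v^*(\eta)$ maximizes $\nabla U(w^*)^Tv$ over $\mathcal R(\eta)$ for every $\eta$, while $F(w,\eta)$ maximizes $\nabla U(w)^Tv$. Hence $\nabla B(w)^T(F(w,\eta)-v^*(\eta))\le0$, a statewise inequality of the kind assumed in [8]. Equivalently,
$$h(w,\eta)\le\nabla B(w)^T(v^*(\eta)-w^*).$$
So (6) holds with $g=v^*-w^*$ and any polynomial map $\phi$ within $\epsilon/M$ of $\nabla B$ on $K$. The rest of the proof of Theorem 3.1(a) uses neither A1 nor the continuity of $g$. ∎

## 6 Analysis with decreasing step sizes

The step sizes allowed in Theorem 7.1 of [1] are those with
$$\sum\mu_k=\infty,\qquad\sum\mu_k^2<\infty,\qquad\sum|\mu_{k+1}-\mu_k|<\infty.\tag{9}$$
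We now verify A3 for them.

**Proposition 6.1** *Assume (9), and let $f$ be bounded and Borel with $\int f\,d\gamma=0$.*

*(a) If the channel is stationary and ergodic, then $A_k[f(\eta_j)]\to0$ in probability.*

*(b) We have $A_k[f(\eta_j)]\to0$ almost surely if, as $m\to\infty$,*
$$\beta_m:=\sup_k\Big\|E\Big[\frac1m\sum_{i=1}^mf(\eta_{k+i})\,\Big|\,\eta_0,\dots,\eta_k\Big]\Big\|_\infty\to0.$$

**Proof:** We use a form of Kronecker's lemma: if $\sum\mu_kx_k$ converges, then $A_k[x_j]\to0$. Indeed, let $r_k=\sum_{j\ge k}\mu_jx_j$. Then $z_k=A_k[x_j]+r_k$ satisfies $z_{k+1}=(1-\mu_k)z_k+\mu_kr_k$, and so tends to zero by (2) and (3).

Fix $m$ and put $y_k=m^{-1}\sum_{i=1}^mf(\eta_{k+i})$. The partial sums of $y_k-f(\eta_k)$ are bounded, so $\sum\mu_k(y_k-f(\eta_k))$ converges by (9) and summation by parts. Hence $A_k[f(\eta_j)]-A_k[y_j]\to0$ on every path.

In case (a) it follows that $\limsup_kE|A_k[f(\eta_j)]|\le E|y_0|$. This bound tends to zero as $m\to\infty$ by the ergodic theorem.

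In case (b) let $\hat y_k=E[y_k\mid\eta_0,\dots,\eta_k]$. Along each residue class modulo $m$, the series $\sum\mu_k(y_k-\hat y_k)$ is an $L^2$-bounded martingale. The whole series therefore converges almost surely. Thus $\limsup_k|A_k[f(\eta_j)]|\le\beta_m$ almost surely, and we let $m\to\infty$. ∎

**Remark:** The condition in (b) holds for i.i.d. channels. For continuous $f$ it also holds for any Feller chain on a compact space whose only stationary law is $\gamma$, and so for every finite irreducible chain. To see this, let $P$ be the kernel. For any points $x_m$, every weak limit point of $m^{-1}\sum_{i=1}^mP^i(x_m,\cdot)$ is stationary and hence equals $\gamma$. So $m^{-1}\sum_{i=1}^mP^if\to0$ uniformly.

For these channels, A1, A2 and (9) thus give $W_k\to w^*$ almost surely. For an arbitrary stationary ergodic channel they give convergence in probability. The latter cannot be improved, reflecting the known failure of almost sure convergence for short moving averages [12].

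**Example 6.1** Let $\mathcal S=\{0,1,2,\dots\}$. The channel moves from $n\ge1$ to $n-1$. From $0$ it jumps to an independent copy of $T$, where $P(T\ge n)=(n+1)^{-3/2}$. This chain is irreducible, aperiodic and positive recurrent, with mean return time $c=1+ET$ to $0$. Start it in its stationary law.

A single user, with $W_0=0$, receives rate $1$ in state $0$ and rate $0$ otherwise. Then A1 and A2 hold, with $\mathcal Q=[0,1/c]$ and $w^*=1/c$. Take $\mu_k=(k+1)^{-2/3}$, which satisfies (9).

Let $\tau_j$ be the time of the $j$th visit to $0$, and $T_j$ the jump that follows it. The user receives nothing during the next $T_j$ slots, so
$$W_{\tau_{j+1}}\le\exp\big(-T_j\,\tau_{j+1}^{-2/3}\big).$$
By the strong law, $\tau_j/j\to c$. For every $L>0$ the series $\sum_jP(T_j\ge Lj^{2/3})$ diverges, so the second Borel–Cantelli lemma gives $\limsup T_j/j^{2/3}=\infty$. Hence $\liminf W_k=0<w^*$ almost surely.

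## 7 Conclusions

For bounded rates and continuously differentiable, strictly concave utilities, the optimality of a scheduler satisfying A1 and A2 follows from inequalities (4) and (5). Together they bound the distance to the optimum by filtered averages of finitely many fixed functions of the channel. For a given channel and vanishing, nonsummable steps, all such schedulers therefore converge almost surely exactly when they do so for a single user, who has no scheduling decision to make.
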